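# Robust Bias Correction by Quantile Matching across Heterogeneous Batches: Minimax Rates up to Logarithms for Location–Scale Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile methods resist outliers, but under asymmetric errors they recover a regression function only up to an unknown multiple of the scale function. We study how accurately this bias can be removed from contaminated data. The data form $m$ batches of size $n\ge3$, with $N=mn$ and $Y=g(X)+\sigma_i(X)\varepsilon$ in batch $i$. The batches share a design density on $[0,1]^d$, the functions $g$ and $\sigma_i$ are $\beta$-Hölder, and the unknown error density is bounded and positive. A fraction $\eta$ of the responses is contaminated non-adaptively.

For identically distributed batches and centred errors of bounded variance, no estimator has worst-case error below order $\sqrt\eta$. Differences between the scale functions can remove this barrier. For a common error law, we find the minimax $L^1$ risk up to logarithms, for all $m,n,\eta$ and every heterogeneity level $\Delta$ below a fixed constant. With bounded variance and $n\Delta^{d/\beta}\ge1$, it is
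$$
N^{-\beta/(2\beta+d)}+\min\Big\{\sqrt\eta,\ \frac{\eta+N^{-1/2}}{\min(\Delta,\ \sqrt n\,\Delta^{2+d/(2\beta)})}\Big\}.
$$
The same rate holds when every batch has its own unknown error law, provided that $\Delta$ measures non-proportionality of the scale functions and either $\Delta$ is fixed or $\eta\ge N^{-\beta/(2\beta+d)}$. In particular, fixed heterogeneity gives the rate $N^{-\beta/(2\beta+d)}+\eta$ up to logarithms, even with three observations per batch and errors that have no mean.

## 1 Introduction

### 1.1 Problem setup and article frame

In the model $Y=g(X)+\sigma(X)\varepsilon$ with $\varepsilon\sim F$, the conditional $\tau$-quantile is $g+\sigma F^{-1}(\tau)$. Each of these curves can be estimated robustly, and $g$ is the one at level $F(0)$. When $F$ is asymmetric, this level is unknown.

Chen and Lin (2022) proposed a divide-and-conquer (DC) estimator intended to be both bias-corrected and robust. It combines local quantile estimators with weights that cancel the terms $\sigma F^{-1}(\tau)$. The weights depend on $F$, which is estimated from the residuals of a Nadaraya–Watson fit. Outliers can act through this pilot, and the accompanying theory concerns uncontaminated data. This leaves the following question.

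- *How accurately can any method remove the asymmetry bias from contaminated data, and how does the answer depend on the batches?*

Identically distributed batches carry no information about $F(0)$ beyond the condition $E\varepsilon=0$, and a few outliers can imitate a change of mean. Batches from different sites, however, often have different scales. Suppose that they share an error law. Every batch then has the same fraction of its data below $g$. Below any higher curve, a batch with a small scale has a larger fraction than a batch with a large scale. This suggests the following principle.

- *Estimate the quantile curves of the pooled data, and select the level at which the batches agree.*

We show that this principle, combined with a truncated mean when the batches are too similar, is minimax optimal up to logarithms. Section 2 constructs the estimators, and Section 3 states their properties. Section 4 summarizes the procedure and its limits. All proofs are in the Appendix.

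### 1.2 Related works

Composite quantile regression is due to Zou and Yuan (2008), and its local version to Kai, Li and Zou (2010). Sun, Gai and Lin (2013) introduced weights that correct for asymmetry, and Chen and Lin (2022) carried them to DC.

Robust nonparametric regression commonly fixes the target through symmetry or a median condition (Cai and Zhou, 2009; Gao, 2020). Other work treats heavy-tailed mean regression (Baraud and Maillard, 2025; Li and Neykov, 2026) and minimax rates in location–scale families (Zhao and Yang, 2023). For a scalar mean, the costs of heavy tails and contamination are known (Devroye et al., 2016; Lugosi and Mendelson, 2021). Our bounds for identical batches are regression versions of these results.

Our contamination model is a conditional form of Huber's (1964). Kanamori and Fujisawa (2013) allow contamination rates that depend on the covariate, and Diakonikolas et al. (2026) study contaminated responses in linear regression. Wu and Shi (2026) study robust distributed composite quantile regression with site-specific error laws. Their target is a common slope, and intercepts absorb the asymmetry.

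A common location with many unknown scales goes back to Neyman and Scott (1948). Heteroscedasticity identifies simultaneous equations in Rigobon (2003) and Lewbel (2012), and differences between environments identify linear coefficients in Fan et al. (2024). Those arguments use moments. We know of no earlier minimax theory for removing the asymmetry bias through heterogeneous scales.

Several of our tools are borrowed. The learned weights act as split-sample instruments (Angrist and Krueger, 1995), in a regime resembling that of many weak instruments (Chao and Swanson, 2005). Arias-Castro, Pelletier and Saligrama (2018) showed that histograms retain a constant share of the norm of a Hölder function. The lower bounds use mixtures of random bumps as in Robins et al. (2009) and polynomial duality as in Lepski, Nemirovski and Spokoiny (1999). Canonne et al. (2022) used moment matching for the related problem of tolerant testing.

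### 1.3 Our main contributions

The following statements hold under Assumptions 1–4 and up to logarithmic factors.

1. *The minimax rate for a common error law.* We determine it for all batch sizes $n\ge3$, numbers of batches, contamination levels and heterogeneity levels $\Delta\le\Delta_0$. The error density need not be symmetric or continuous.
2. *Arbitrary error laws across batches.* Non-proportional scale functions identify $g$ without any centring condition. The same rate is minimax if $\Delta$ is fixed or $\eta\ge N^{-\beta/(2\beta+d)}$.
3. *A phase transition set by one batch.* Above the single-batch accuracy $n^{-\beta/(2\beta+d)}$, matching multiplies the contamination by $1/\Delta$. Below that accuracy, heterogeneity can still help, but unevenly spread outliers are amplified by a larger factor, which we determine.

### 1.4 Notations

Write $\lambda=\log N$ and $\delta_N=N^{-\beta/(2\beta+d)}$. The Hölder ball $\mathcal H(\beta,A)$ contains the functions on $[0,1]^d$ whose derivatives of order less than $\beta$ are bounded by $A$, and whose highest such derivatives are Hölder with constant $A$ and exponent $\beta-\lceil\beta\rceil+1$. We write $\operatorname{avg}$ for a uniform average and $\operatorname{osc}_S u=\sup_Su-\inf_Su$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed parameters $(d,\beta,p,A)$ of Section 3.1.

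## 2 Methodology

### 2.1 Model and data sets

We observe independent pairs $(X_{ij},Y_{ij})$ for $i\le m$ and $j\le n$, where $m\ge2$ and $n\ge3$. Given $X_{ij}=x$, with probability $1-\eta_i(x)$,
$$
Y_{ij}=g(x)+\sigma_i(x)\varepsilon_{ij},\qquad \varepsilon_{ij}\sim F_i. \tag{1}
$$
Otherwise $Y_{ij}$ follows an arbitrary law, which may depend on $i$ and $x$.

Put $\ell_{il}=\log(\sigma_i/\sigma_l)$. We use two measures of heterogeneity:
$$
D_0=\operatorname*{avg}_{i,l}\int|\ell_{il}(x)|\,dx,\qquad
D_1=\frac12\operatorname*{avg}_{i,l}\iint|\ell_{il}(x)-\ell_{il}(x')|\,dx\,dx'.
$$
The first vanishes exactly when the scale functions are equal, and the second exactly when they are proportional. Note that $D_1\le D_0$.

Each batch supplies three disjoint folds of size $n_0=\lfloor n/3\rfloor$.

### 2.2 Pooled quantile curves

Define $q_\tau(x)$ by
$$
\operatorname*{avg}_iF_i\Big(\frac{q_\tau(x)-g(x)}{\sigma_i(x)}\Big)=\tau .
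$$
Then $g=q_{\tau_0}$ with $\tau_0=\operatorname{avg}_iF_i(0)$. Bias correction therefore amounts to estimating one number. Assumption 3 provides a known $\alpha>0$ with $\tau_0\in[2\alpha,1-2\alpha]$. Let $\mathcal T$ consist of $N+1$ equally spaced points from $\alpha$ to $1-\alpha$.

Partition $[0,1]^d$ into dyadic cubes $Q$ of side $h_0\asymp(\lambda/N)^{1/(2\beta+d)}$. On $Q$, let $\mathbf p(x)$ list the monomials of degree less than $\beta$, in coordinates rescaled to the unit cube. Set $\hat q_\tau=\hat{\mathbf b}^\top\mathbf p$ on $Q$, where
$$
\hat{\mathbf b}\in\operatorname*{arg\,min}_{|\mathbf b|\le C}\ \sum_i\sum_{j\in\text{fold }1}\rho_\tau\big(Y_{ij}-\mathbf b^\top\mathbf p(X_{ij})\big)1\{X_{ij}\in Q\}. \tag{2}
$$
Here $\rho_\tau(u)=u(\tau-1\{u<0\})$ and $C$ is a large constant. Let $\hat f_X$ be the histogram of the fold-1 covariates on these cubes, clipped to $[1/A,A]$.

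### 2.3 The matching statistic

Let $\Delta>0$ be a lower bound on the heterogeneity, and let $\theta$ be a small constant of the form $2^{-j}$. Take the largest dyadic $h'$ with $(h')^\beta\le\theta\Delta$, and partition $[0,1]^d$ into cubes $S$ of side $h=\theta h'$.

A *unit* is a pair $a=(i,S)$. For a curve $q$ and a fold $r\in\{2,3\}$, put
$$
\hat\pi^{(r)}_a(q)=\frac1{n_0h^d}\sum_{j\in\text{fold }r}\frac{1\{X_{ij}\in S,\ Y_{ij}\le q(X_{ij})\}}{\hat f_X(X_{ij})}.
$$
We compare ordered pairs $(a,a')$ of units in one of two schemes:

- *Scheme 0* uses all pairs $((i,S),(l,S))$ from the same cube.
- *Scheme 1* uses all pairs $((i,S),(i,S'))$ from the same batch.

Write $\partial\pi=\pi_a-\pi_{a'}$, and let $\langle\cdot\rangle$ denote the average over the pairs of the scheme. Let $\psi$ clip its argument to $[-1,1]$. Define
$$
\hat T(q,q^+)=\Big\langle\psi\big(\gamma\,\partial\hat\pi^{(2)}(q^+)\big)\ \partial\hat\pi^{(3)}(q)\Big\rangle,
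\qquad \gamma=\frac{c\,n_0h^d}{\lambda\sqrt{1+n_0h^d}}, \tag{3}
$$
where $c$ is a small constant.

The auxiliary curve $q^+$ is meant to lie well above $g$, where the fraction of data below it reveals the scale. Fold 2 turns this information into bounded signed weights. Fold 3 uses those weights to test whether the units agree along $q$.

### 2.4 The choice of quantile level

**A common error law.** Use scheme 0 and set
$$
\hat\tau=\min\{\tau\in\mathcal T:\hat T(\hat q_\tau,\hat q_{1-\alpha})\ge0\}, \tag{4}
$$
with $\min\emptyset=1-\alpha$.

**Batch-specific error laws.** Now $g$ lies at a different unknown level $F_i(0)$ in each batch. That level is still constant in $x$, so we use scheme 1. We obtain auxiliary curves by extrapolating through two candidates:
$$
q^+_{\tau,\tau'}=\hat q_{\tau'}+\frac{\hat q_\tau-\hat q_{\tau'}}{\tau-\tau'},\qquad
\hat\tau\in\operatorname*{arg\,min}_{\tau\in\mathcal T}\ \max_{\tau'\in\mathcal T\setminus\{\tau\}}\big|\hat T(\hat q_\tau,q^+_{\tau,\tau'})\big|. \tag{5}
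$$
When $\tau'$ is correct, the displacements of $\hat q_\tau$ and $q^+_{\tau,\tau'}$ from $g$ are nearly proportional. The two curves then rank the cubes of a batch in the same order, or in opposite orders, whatever $F_i$ is. No individual error law has to be estimated.

**Nearly identical batches.** If the errors are centred and have a moment of order $p>1$, we may instead put $L=(\eta+1/N)^{-1/p}$ and use
$$
\hat\tau=\min\Big\{\tau\in\mathcal T:\operatorname*{avg}_{i,\ j\in\text{fold }3}L\,\psi\Big(\frac{\hat q_\tau(X_{ij})-Y_{ij}}L\Big)\ge0\Big\}. \tag{6}
$$

In every case the estimator is $\hat g=\hat q_{\hat\tau}$.

## 3 Theoretical Properties

### 3.1 Regularity conditions

Fix $d\ge1$, $\beta>0$, $p>0$ and a sufficiently large constant $A\ge A_0(d,\beta,p)$.

**Assumption 1.** The covariates have a common density $f_X$ on $[0,1]^d$, with $1/A\le f_X\le A$.

**Assumption 2.** The functions $g,\sigma_1,\dots,\sigma_m$ belong to $\mathcal H(\beta,A)$, and $\sigma_i\ge1/A$.

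**Assumption 3.** Each $F_i$ has a density with $A^{-1}e^{-Ay^2}\le f_i(y)\le A$ and $\int|y|^pf_i\le A$. If $p>1$, it has mean zero.

**Assumption 4.** The contamination rates satisfy $\operatorname{avg}_i\int\eta_i(x)\,dx\le\eta$, where $\eta\in[0,1]$.

We consider two classes of models satisfying these assumptions:

- $\mathcal P_0$ requires $F_1=\dots=F_m$ and $D_0\ge\Delta$.
- $\mathcal P_1$ requires only $D_1\ge\Delta$.

Their minimax risks are $\mathcal R_j=\inf_{\hat g}\sup_{\mathcal P_j}E\|\hat g-g\|_1$. We call the contamination *even* if $\eta_i(x)\le\eta$ for all $i$ and $x$.

**Remark 1.** For $p\le1$ there is no centring condition, so only heterogeneity can identify $g$. The lower bound on $f_i$ is used only on a bounded interval. One may take $2\alpha=A^{-1}e^{-A}$.

### 3.2 Minimax rates

Put $k=n\Delta^{d/\beta}$. Up to a constant, this is the expected number of observations in a unit. Define
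$$
B(\eta)=\Big(\eta+\frac1N\Big)^{(1-1/p)_+},\qquad
M(\eta)=\frac{\eta+N^{-1/2}}{\Delta}+\frac{\eta}{\Delta^2\sqrt{1+k}}+\frac1{\Delta^2\sqrt{Nk}}, \tag{7}
$$
with $M=\infty$ when $\Delta=0$. The quantity $B$ is the cost of locating $\tau_0$ through the mean, and $M$ is the cost of locating it by matching.

There are constants $\Delta_0\in(0,1)$ and $N_0$ such that the following results hold for all $\Delta\in[0,\Delta_0]$, $\eta\in[0,1]$, $m\ge2$ and $n\ge3$ with $N\ge N_0$.

**Theorem 1.** *With the choice of rule described in Section 4, the estimator $\hat g$ satisfies*
$$
\sup_{\mathcal P_0}E\|\hat g-g\|_1\lesssim\lambda^2\big[\delta_N+\min\{B(\eta),M(\eta)\}\big],
$$
$$
\sup_{\mathcal P_1}E\|\hat g-g\|_1\lesssim\lambda^2\big[\delta_N+\min\{B(\eta),M(\eta+\delta_N)\}\big].
$$
*Under even contamination, the first bound holds with the middle term of $M$ deleted.*

The lower bound holds on the intersection of the two classes, so it applies to both.

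**Theorem 2.** *Every estimator $\tilde g$ satisfies*
$$
\sup_{\mathcal P_0\cap\mathcal P_1}E\|\tilde g-g\|_1\gtrsim\delta_N+\lambda^{-4}\min\{B(\eta),M(\eta)\}.
$$
*Under even contamination, this holds with the middle term of $M$ and the factor $\lambda^{-4}$ deleted. When $\Delta=0$, the bound $\delta_N+B(\eta)$ holds already for identically distributed batches.*

**Corollary 3.** *Up to logarithmic factors,*
$$
\mathcal R_0\asymp\delta_N+\min\{B(\eta),M(\eta)\}.
$$
*The same is true of $\mathcal R_1$ when $\eta\ge\delta_N$. For fixed $\Delta>0$, both risks are of order $\delta_N+\eta$ up to logarithmic factors, with constants depending on $\Delta$.*

**Remark 2.** For $k\ge1$,
$$
M(\eta)\asymp\frac{\eta+N^{-1/2}}{\Delta_{\rm eff}},\qquad
\Delta_{\rm eff}=\Delta\min\Big\{1,\Big(\frac\Delta{n^{-\beta/(2\beta+d)}}\Big)^{1+d/(2\beta)}\Big\}.
$$
Heterogeneity thus has its full value once a single batch can estimate it. Below that level, the weights in (3) are mostly noise, but they remain correlated with the scale differences, and averaging over units extracts this correlation.

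**Remark 3.** The middle term of $M$ comes from uneven contamination. Outliers concentrated in a few units can imitate a weak correlation spread over all units. For even contamination in $\mathcal P_0$, the minimax rate does not contain this term.

### 3.3 Twice differentiable curves and finite variance

We specialize to the dimension, smoothness and moment condition of Chen and Lin (2022).

**Corollary 4.** *Let $d=1$, $\beta=p=2$ and $n\ge N^{1/8}$. Up to logarithmic factors,*
$$
\mathcal R_0\asymp N^{-2/5}+\min\Big\{\sqrt\eta,\ \frac{\eta+N^{-1/2}}{\min(\Delta,\sqrt n\,\Delta^{9/4})}\Big\}.
$$

With identically distributed batches, the rate $N^{-2/5}$ therefore tolerates only about $N^{1/5}$ outliers. With fixed heterogeneity it tolerates about $N^{3/5}$.

## 4 Practical Implementation

The entire procedure has four steps.

1. Compute the pooled quantile curves (2) from fold 1.
2. Put $M^*=M(\eta)$ for $\mathcal P_0$ and $M^*=M(\eta+\delta_N)$ for $\mathcal P_1$.
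3. If $M^*<B(\eta)$, select $\hat\tau$ by (4) for $\mathcal P_0$ and by (5) for $\mathcal P_1$. Otherwise use (6) if $p>1$, and any level in $\mathcal T$ if $p\le1$.
4. Return $\hat q_{\hat\tau}$.

The tuning uses $(\beta,p,A,\Delta,\eta)$. We do not study adaptation to these quantities or the cost of communication. The results do not cover contaminated covariates, design densities that differ between batches, or an adversary who first inspects the sample. For $\mathcal P_1$, the two bounds can differ polynomially when $\Delta\to0$ and $\eta\ll\delta_N$, and the exact rate there remains open.

## Appendix A Lemmas and Proofs

Throughout, $t=\tau-\tau_0$ and $\delta=h_0^\beta\lesssim\lambda^{1/2}\delta_N$. The constants in Lemmas 5–9 do not depend on $\theta$, which is fixed in Lemma 9.

**Lemma 5.** *For $\tau\in[\alpha,1-\alpha]$ with $t\ne0$, we have $q_\tau=g+tU_\tau$, where $c\le U_\tau\le C$. For every set $S$, the functions $\zeta_i=\log(U_\tau/\sigma_i)$ satisfy*
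$$
\operatorname{osc}_S\zeta_i\lesssim\operatorname*{avg}_l\operatorname{osc}_S\ell_{il}.
$$

*Proof.* Markov's inequality gives $|q_\tau-g|\le C$. On bounded intervals, the slopes of $u\mapsto\operatorname{avg}_iF_i(u/\sigma_i(x))$ lie in $[c,C]$. Its value at zero is $\tau_0$, which proves the first claim.

The quantity $\operatorname{avg}_lF_l(te^{\zeta_l(x)})=\tau$ does not depend on $x$. The slopes of $\zeta\mapsto F_l(te^\zeta)/t$ also lie in $[c,C]$ on bounded intervals. Hence
$$
\operatorname*{avg}_l\kappa_l\{\zeta_l(x)-\zeta_l(x')\}=0
$$
for some $\kappa_l\in[c,C]$. Substituting $\zeta_l=\zeta_i+\ell_{il}$ gives the second claim. ∎

For $x$ in a cube $Q$ of side $h_0$, let $\bar\eta(x)$ be the mean of $\operatorname{avg}_i\eta_i$ over $Q$, and let $\Omega(x)=\operatorname{avg}_{i,l}\operatorname{osc}_Q\ell_{il}$. Then $\int\bar\eta\le\eta$ and $\sup\Omega\lesssim h_0^{\min(\beta,1)}\to0$.

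**Lemma 6.** *With probability $1-O(N^{-2})$, for all $\tau\in\mathcal T$, $x$ and $Q$,*
$$
|\hat q_\tau(x)-q_\tau(x)|\lesssim\delta+\bar\eta(x)+|t|\Omega(x),\qquad
\frac1{|Q|}\int_Q\frac{f_X}{\hat f_X}=1+O(\delta).
$$

*Proof.* The second claim follows from Bernstein's inequality, since $\{\lambda/(Nh_0^d)\}^{1/2}\asymp\delta$.

For the first, fix $Q$. If $t\ne0$, Lemma 5 provides an $i$ with $\operatorname{osc}_Q\zeta_i\lesssim\Omega$, and $q_\tau=g+t\sigma_ie^{\zeta_i}$. Taylor expansion of $g$ and $\sigma_i$ gives a bounded $\mathbf b^*$ with
$$
\sup_Q|\mathbf b^{*\top}\mathbf p-q_\tau|\lesssim\delta+|t|\Omega .
$$
This also holds for $t=0$, when $q_\tau=g$.

A subgradient of the normalized objective in (2) is
$$
\hat\Psi(\mathbf b)=\frac1{mn_0|Q|}\sum_{i,j}\mathbf p(X_{ij})1\{X_{ij}\in Q\}\big(1\{Y_{ij}\le\mathbf b^\top\mathbf p(X_{ij})\}-\tau\big).
$$
Let $\Psi$ be its expectation without contamination. Then $|E\hat\Psi-\Psi|\lesssim\bar\eta$ and $|\Psi(\mathbf b^*)|\lesssim\delta+|t|\Omega$.

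Polynomial subgraphs form a VC class, and $O(Nh_0^d)$ covariates fall in $Q$ with overwhelming probability. Symmetrization, Sauer's lemma and Hoeffding's inequality apply to independent observations without identical distributions. They give $\sup_{\mathbf b,\tau}|\hat\Psi-E\hat\Psi|\lesssim\delta$ with probability $1-O(N^{-3})$.

Let $\bar{\mathbf b}=(\hat{\mathbf b}+\mathbf b^*)/2$. Convexity and the optimality of $\hat{\mathbf b}$ imply $\hat\Psi(\bar{\mathbf b})^\top(\bar{\mathbf b}-\mathbf b^*)\le0$. The lower bounds on $f_X$ and $f_i$ imply
$$
\{\Psi(\bar{\mathbf b})-\Psi(\mathbf b^*)\}^\top(\bar{\mathbf b}-\mathbf b^*)\ge c|\bar{\mathbf b}-\mathbf b^*|^2 .
$$
Thus $|\hat{\mathbf b}-\mathbf b^*|\lesssim\delta+\bar\eta+|t|\Omega$. A union bound over $Q$ completes the proof. ∎

For the upper bounds, we condition on fold 1 and on the event of Lemma 6. On this event,
$$
\|\hat g-g\|_1\lesssim|\hat\tau-\tau_0|+\delta+\eta. \tag{8}
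$$

Put $H(x)=\min(|x|,\gamma x^2)$ and $\gamma_1=\min(1,\gamma)$. Within a factor 2, $H$ equals the convex function $\gamma x^2/(1+\gamma|x|)$, so it obeys Jensen's inequality up to that factor. For $0<s\le1$,
$$
H(x+y)\le4H(x)+4H(y),\qquad H(sx)\le sH(x),\qquad H(x/s)\le H(x)/s^2,
$$
$$
\min(1,\gamma|x|)\,|y|\le sH(x)+H(y)/s. \tag{9}
$$
To check (9), distinguish $|y|\le s|x|$ from $|y|>s|x|$. For bounded $x$, we also have $\min(1,\gamma|x|)\lesssim\gamma_1$ and hence $H(x)\lesssim\gamma_1|x|$.

Define
$$
Z_0=\operatorname*{avg}_{i,l}\int H(\ell_{il}(x))\,dx,\qquad
Z_1=\operatorname*{avg}_{i,l}\iint H(\ell_{il}(x)-\ell_{il}(x'))\,dx\,dx'.
$$

**Lemma 7.** *If $D_j\ge\Delta$, then $Z_j\gtrsim H(\Delta)$ and $\operatorname{avg}_{i,l,S}H(\operatorname{osc}_S\ell_{il})\lesssim\theta Z_j$.*

*Proof.* The first claim is Jensen's inequality. Let $S^*$ be the dyadic cube of side $h'$ containing $S$. For any constant $y$, the function $\ell_{il}-y$ is within $C\theta\Delta$ of a polynomial $P$ of degree less than $\beta$ on $S^*$. Equivalence of norms on polynomials gives $\operatorname{osc}_SP\lesssim\theta|S^*|^{-1}\int_{S^*}|P|$. Therefore
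$$
\operatorname{osc}_S\ell_{il}\lesssim\theta\Big(\frac1{|S^*|}\int_{S^*}|\ell_{il}-y|+\Delta\Big).
$$
Apply $H$ and Jensen's inequality, and average. For $j=0$, take $y=0$. For $j=1$, take $y=\ell_{il}(x')$ and also average over $x'$. ∎

For curves $q,q^+$ determined by fold 1, let $\pi_a$ be the conditional mean of $\hat\pi_a^{(r)}$. Put
$$
W=\partial\pi(q),\qquad W^+=\partial\pi(q^+),\qquad r_N=\sqrt{\lambda\gamma_1/N}+\lambda/N .
$$
Both $W$ and $W^+$ are bounded functions of the pair. In Lemmas 8 and 9 we assume $Nk\ge1$, so there are at most $N^3$ units for large $N$.

**Lemma 8.** *Suppose that $sW=\kappa W^++R$, where $s\in\{-1,1\}$, $0\le\kappa\lesssim1$, and $\kappa,R$ are functions of the pair determined by fold 1. With conditional probability $1-O(N^{-4})$,*
$$
s\hat T(q,q^+)\ge\tfrac14\langle\kappa H(W^+)\rangle-2\big\langle\min(1,\gamma|W^+|)\,|R|\big\rangle-C\langle H(R)\rangle-Cr_N .
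$$

*Proof.* Write $\hat W^+=\partial\hat\pi^{(2)}(q^+)$ and $\hat\psi=\psi(\gamma\hat W^+)$. Since $\operatorname{avg}_a\hat\pi_a^{(2)}\le A$, we always have $\langle|\hat\psi|\rangle\lesssim\gamma_1$.

Every unit occurs equally often among the pairs. Given fold 2, $\hat T$ is therefore a sum of independent terms of size $O(1/N)$, with total variance $O(\gamma_1/N)$. Bernstein's inequality gives $\hat T=\langle\hat\psi W\rangle+O(r_N)$.

If the constant in (3) is small enough, another application of Bernstein's inequality gives $\gamma|\hat W^+-W^+|\le1/4$ for all pairs. Call a pair *weak* if $\gamma|W^+|\le1/2$. On weak pairs, $\hat\psi=\gamma\hat W^+$. On the other pairs, $\hat\psi$ has the sign of $W^+$ and modulus at least $1/4$.

Set $G=\gamma W^+$ on weak pairs and $G=\hat\psi$ elsewhere. Then
$$
GW^+\ge H(W^+)/4,\qquad |G|\le2\min(1,\gamma|W^+|).
$$
Thus $s\langle GW\rangle$ is bounded below by the first two terms of the claim.

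It remains to bound $\langle1_{\rm weak}\,\gamma(\hat W^+-W^+)W\rangle$. On weak pairs with $\gamma|R|>1$, we have $|W|\lesssim|R|=H(R)$, so these contribute $O(\langle H(R)\rangle)$. On the remaining weak pairs, $\gamma|W|\lesssim\gamma_1$. Their contribution is a sum of independent centred terms of size $O(\gamma_1/N)$, one for each fold-2 observation. Hoeffding's inequality bounds it by $Cr_N$. ∎

**Lemma 9.** *Let $0<|t|\le1$. Suppose that a number $Z$ and functions $z,\omega,e,\kappa,\kappa^+$ of the pair, determined by fold 1, satisfy $\kappa,\kappa^+\in[c,C]$, $\omega\ge0$, $0\le e\lesssim1$ and*
$$
|W-t\kappa z|\lesssim|t|\omega+e,\qquad |W^+-\kappa^+z|\lesssim\omega+\min(1,e/|t|), \tag{10}
$$
$$
\langle H(\omega)\rangle\lesssim\theta Z,\qquad H(\Delta)\lesssim Z\lesssim\langle H(z)\rangle+\langle H(\omega)\rangle. \tag{11}
$$
*If $\theta$ is a sufficiently small constant and $\gamma_1\langle e\rangle\le\theta|t|H(\Delta)$, then with conditional probability $1-O(N^{-4})$,*
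$$
\operatorname{sgn}(t)\,\hat T(q,q^+)\ge c|t|H(\Delta)-Cr_N .
$$

*Proof.* Let $V=\langle H(W^+)\rangle$. By (10) and (11),
$$
Z\lesssim V+\langle H(\omega)\rangle+\gamma_1\langle e\rangle/|t|\lesssim V+\theta Z .
$$
For small $\theta$, this gives $H(\Delta)\lesssim Z\lesssim V$.

Also $\operatorname{sgn}(t)W=|t|(\kappa/\kappa^+)W^++R$, with $|R|\lesssim|t|\omega+e$. By (9) with $s=\sqrt\theta$, the two terms involving $R$ in Lemma 8 are at most
$$
C|t|\big(\sqrt\theta\,V+\theta^{-1/2}\langle H(\omega)\rangle\big)+C\gamma_1\langle e\rangle\lesssim\sqrt\theta\,|t|V .
$$
For small $\theta$, the leading term $c|t|V$ absorbs them. ∎

### A.1 Proof of Theorem 1

Fix $\theta$ as in Lemma 9. The estimator is bounded, so events of probability $O(1/N)$ may be ignored. For the matching rules we may assume $Nk\ge1$, since otherwise $M\ge1$ and the bound is trivial.

We have $\gamma\asymp k/(\lambda\sqrt{1+k})$, and hence
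$$
\frac{\gamma_1}{H(\Delta)}\lesssim\frac1\Delta+\frac\lambda{\Delta^2\sqrt{1+k}},\qquad
\frac{r_N}{H(\Delta)}\lesssim\frac\lambda{\Delta\sqrt N}+\frac{\lambda^2}{\Delta^2\sqrt{Nk}}. \tag{12}
$$
Since $\eta\le\min\{B(\eta),M(\eta)\}$, by (8) it suffices to bound $|\hat\tau-\tau_0|$. Write $x_S$ for the centre of $S$.

**Rule (4).** Let $F_i=F$ and $|t|\ge C\delta$. By Lemmas 5 and 6, $\hat q_\tau-g=v+O(\bar\eta)$ for a function $v$ with $v/t\in[c,C]$. Moreover,
$$
F(v/\sigma_i)-F(v/\sigma_l)=-t\,\kappa_{il}(x)\,\ell_{il}(x),\qquad \kappa_{il}(x)\in[c,C].
$$
For the pair $((i,S),(l,S))$, take
$$
z=-\ell_{il}(x_S),\qquad \omega=\operatorname{osc}_S\ell_{il},\qquad e=\frac1{|S|}\int_S(\eta_i+\eta_l+\bar\eta).
$$
Integration against $f_X/\hat f_X$ gives the first relation in (10). The second follows from the same calculation at level $1-\alpha$, which exceeds $\tau_0$ by at least $\alpha$. Lemma 7 gives (11) with $Z=Z_0$, and $\langle e\rangle\lesssim\eta$. The pilot error $\delta$ does not enter $e$, because it changes $v/t$ only by a bounded factor.

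By Lemma 9 and a union bound, $\hat T(\hat q_\tau,\hat q_{1-\alpha})$ has the sign of $t$ at every grid point with
$$
|t|\ge t_*:=C\Big(\delta+\frac{\gamma_1\eta+r_N}{H(\Delta)}\Big).
$$
Hence $|\hat\tau-\tau_0|\le t_*+1/N$, and (12) gives the required bound.

Under even contamination, $e\lesssim\eta$ for every pair. For $|t|\ge\eta/(\theta\Delta)$, we may replace $e$ by zero and $\omega$ by $\omega+\theta\Delta$ in (10) and (11). The term $\gamma_1\eta/H(\Delta)$ in $t_*$ then becomes $\eta/\Delta$.

**Rule (5).** We may assume $h\ge h_0$. Otherwise $\Delta\lesssim\delta$, so $\lambda^2M(\eta+\delta_N)\gtrsim1$ and the bound is trivial. Each $S$ is now a union of cubes $Q$.

For $a=(i,S)$, put
$$
e_a=\delta+\frac1{|S|}\int_S(\eta_i+\bar\eta),\qquad
\omega_a=\operatorname*{avg}_l\operatorname{osc}_S\ell_{il}+\operatorname*{avg}_{i',l}\operatorname{osc}_S\ell_{i'l}.
$$
For a pair, put $e=e_a+e_{a'}$ and $\omega=\omega_a+\omega_{a'}$. Then $\langle e\rangle\lesssim\eta+\delta$. Lemma 7 and Jensen's inequality give $\langle H(\omega)\rangle\lesssim\theta Z_1$.

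Let $\tau_*$ be a grid point nearest to $\tau_0$. By Lemma 6, $\pi_a(\hat q_{\tau_*})=F_i(0)+O(e_a)$, so $W=O(e)$ in scheme 1. Apply Lemma 8 with $\kappa=0$ and both signs. This gives
$$
\max_{\tau'\ne\tau_*}|\hat T(\hat q_{\tau_*},q^+_{\tau_*,\tau'})|\lesssim\gamma_1(\eta+\delta)+r_N. \tag{13}
$$

Now let $|t|\ge\delta$. Lemmas 5 and 6 give
$$
q^+_{\tau,\tau_*}-g=U_\tau+O\big(\Omega+(\delta+\bar\eta)/|t|\big).
$$
On $S$, both $\Omega$ and $\operatorname{osc}_S\zeta_i$ are $O(\omega_a)$. Consequently,
$$
\pi_a(\hat q_\tau)=F_i\big(te^{\zeta_i(x_S)}\big)+O(|t|\omega_a+e_a),
$$
$$
\pi_a(q^+_{\tau,\tau_*})=F_i\big(e^{\zeta_i(x_S)}\big)+O(\omega_a+e_a/|t|).
$$
The last error is also bounded. Thus (10) holds with $z=\zeta_i(x_S)-\zeta_i(x_{S'})$. Since $\ell_{il}=\zeta_l-\zeta_i$, we have $Z_1\lesssim\langle H(z)\rangle+\langle H(\omega)\rangle$, so (11) holds as well.

Put $t_*=C\{\gamma_1(\eta+\delta)+r_N\}/H(\Delta)$ with $C$ large. It exceeds $\delta$ because $H(\Delta)\le\gamma_1$. By Lemma 9, $|\hat T(\hat q_\tau,q^+_{\tau,\tau_*})|$ exceeds the bound (13) at every grid point with $|t|\ge t_*$. Hence $|\hat\tau-\tau_0|<t_*$, and (12) gives $t_*\lesssim\lambda^2M(\eta+\delta_N)$.

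**Rule (6).** Truncation changes the mean of the statistic by $O(L^{1-p})$, and contamination changes it by $O(L\eta)$. Its summands are bounded by $L$, with average second moment $O(1+L^{2-p})$. Recall that $\eta+1/N=L^{-p}$ and $B(\eta)=L^{1-p}$. By Bernstein's inequality and Lemma 6, the statistic equals
$$
t\int U_\tau f_X+O\big(|t|\sup\Omega+\delta+\lambda B(\eta)\big)
$$
uniformly on $\mathcal T$. It has the sign of $t$ whenever $|t|\ge C(\delta+\lambda B(\eta))$, so $|\hat\tau-\tau_0|\lesssim\delta+\lambda B(\eta)$.

For $p\le1$, we have $B(\eta)=1$, and boundedness suffices. ∎

### A.2 Proof of Theorem 2

Take a uniform design and the density $f(y)\propto(1+y^2)^{-(p+3)/2}$. The Kullback–Leibler divergence between $f$ and its shift by $u$ is $O(u^2)$. With any fixed admissible scale functions, Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to bumps of height $c\delta_N$ and width $\delta_N^{1/\beta}$, gives the term $\delta_N$.

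For the remaining terms, we construct two priors, one with $g\equiv0$ and one with $g\equiv\mu$. Each will put mass at least $0.9$ on $\mathcal P_0\cap\mathcal P_1$, and the two laws of the data will be within total variation distance $1/2$. Le Cam's testing argument then gives a risk of at least $c\mu$.

We always take $\mu\le cB(\eta)$. It suffices to treat separately
$$
\frac\eta\Delta,\qquad \frac1{\Delta\sqrt N},\qquad \frac1{\Delta^2\sqrt{Nk}},\qquad \frac\eta{\Delta^2\sqrt{1+k}}.
$$
Steps 2–5 ignore the mean-zero condition, use contamination at most $\eta/2$, and achieve distance at most $1/4$. Step 6 restores the mean.

**Step 1: dilations.** Define
$$
(\mathcal D_{\mu,z}u)(y)=e^{-z}u\big(\mu+e^{-z}(y-\mu)\big),\qquad
\|u\|_{(r)}=\max_{j\le r}\sup_y\frac{(1+|y|)^j|u^{(j)}(y)|}{f(y)}.
$$
All these norms are finite for $u=f$. For $0\le\mu\le1$ and $|z|\le1$, direct differentiation gives
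$$
\|\partial_\mu^j\partial_z^l\mathcal D_{\mu,z}u\|_{(r)}\lesssim\|u\|_{(r+j+l)}
$$
for each fixed $j,l,r$. Since $\mathcal D_{\mu,0}=I$,
$$
\|(\mathcal D_{\mu,z}-I)u\|_{(0)}\lesssim|z|\,\|u\|_{(1)},\qquad
\|(\mathcal D_{\mu,z}-\mathcal D_{0,z})u\|_{(0)}\lesssim\mu|z|\,\|u\|_{(2)}. \tag{14}
$$
If $z$ is a centred random variable with $|z|\lesssim\Delta$, Taylor expansion shows that $\mathcal M_\mu=E\mathcal D_{\mu,z}$ satisfies
$$
\|(\mathcal M_\mu-I)u\|_{(r)}\lesssim\Delta^2\|u\|_{(r+2)},\qquad
\|(\mathcal M_\mu-\mathcal M_0)u\|_{(r)}\lesssim\mu\Delta^2\|u\|_{(r+3)}. \tag{15}
$$

Under the hypothesis $g\equiv\mu$, we take $\sigma_i=e^{z_i}$ and the common error density $f^{[\mu]}(\cdot+\mu)$. A response with log-scale $z$ then has density $u_{\mu,z}=\mathcal D_{\mu,z}f^{[\mu]}$. Except in Step 4, $f^{[\mu]}=f^{[0]}=f$.

If $\Delta=0$, take $z_i\equiv0$. The two data laws coincide, the batches are identically distributed, and we go directly to Step 6.

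Otherwise, let $\Delta'=K\Delta$ for a large constant $K$. We now use cubes $S$ of side $h\asymp(\Delta')^{1/\beta}$, with $1/h$ an integer, so $nh^d\asymp k$. Let $\phi_S$ be the rescaling to $S$ of a fixed nonzero smooth bump supported inside the unit cube. For signs $\xi_{iS}$, set
$$
z_i=\Delta'\sum_S\xi_{iS}\phi_S\quad(i\le m/2),\qquad z_i=0\quad(i>m/2). \tag{16}
$$
The functions $e^{z_i}$ satisfy Assumption 2. The bump has positive $L^1$ distance from the constants, so $D_1\ge\Delta$ for all signs when $K$ is large. Batches with $z_i=0$ have the same law under both hypotheses.

**Step 2: the first two terms.** Fix the signs. By (14), $|u_{\mu,z}/u_{0,z}-1|\lesssim\mu\Delta$.

If $\mu\le c\eta/\Delta$, then $u_{\mu,z}\ge(1-\eta/2)u_{0,z}$. Even contamination of the null model therefore reproduces the alternative exactly. If $\mu\le c/(\Delta\sqrt N)$, the total Kullback–Leibler divergence is $O(N\mu^2\Delta^2)$, and Pinsker's inequality applies.

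**Step 3: the third term for $k\ge k_0$.** Here $k_0$ is a small constant chosen in Step 4. We may assume $k\Delta^2\le1$, since otherwise the second term is larger.

We first bound the divergence for a block of $\nu$ responses. Suppose that their log-scales $z_1,\dots,z_\nu$ have the same joint law under both hypotheses, and that
$$
|u_{0,z_j}-f|\lesssim\Delta f,\qquad |u_{\mu,z_j}-u_{0,z_j}|\lesssim\mu\Delta f,\qquad |E(u_{\mu,z_j}-u_{0,z_j})|\le bf .
$$
We claim that the mixture densities $P_\mu=E\prod_ju_{\mu,z_j}(y_j)$ satisfy
$$
\chi^2(P_\mu,P_0)\lesssim\nu b^2+\nu(\nu-1)\mu^2\Delta^4e^{C\nu\Delta^2}. \tag{17}
$$
By convexity of $1/x$, it suffices to bound $\int(P_\mu-P_0)^2/\prod_ju_{0,z'_j}$ for each fixed realization $z'$. Write $u_{\mu,z_j}=(1+L_{\mu,j})u_{0,z'_j}$, and expand the products over subsets of $\{1,\dots,\nu\}$. Each $L_{\mu,j}$ is centred under $u_{0,z'_j}$, so terms from different subsets are orthogonal. A singleton contributes $O(b^2)$. A subset of size $l\ge2$ contributes at most $l^2\mu^2(C\Delta)^{2l}$, by telescoping. Summing proves (17).

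Now take independent uniform signs in (16). Given the design, the units are independent blocks, and (15) allows $b=C\mu\Delta^2$. There are $O(N/k)$ units, each with $\nu\sim\operatorname{Bin}(n,h^d)$. The total Kullback–Leibler divergence is therefore at most
$$
C(N/k)(k+k^2)\mu^2\Delta^4\lesssim Nk\mu^2\Delta^4 .
$$
This is small when $\mu\le c/(\Delta^2\sqrt{Nk})$.

**Step 4: the third term for $k<k_0$.** Most observations are now isolated, and we must make them almost uninformative.

Let $\varphi_S$ be a rescaled smooth function that equals 1 on $S$ and vanishes outside the concentric cube of side $2h$. With independent $V_{iS}$ uniform on $[0,1]$, put, for every batch,
$$
z_i(x)=\Delta'\sin\Big(2\pi\sum_SV_{iS}\varphi_S(x)\Big).
$$
Assumption 2 holds. At every $x$, the phase is uniform modulo $2\pi$, so $z_i(x)$ has one fixed symmetric law.

Values at distant points, or in different batches, are independent. Hence $ED_1\ge2\Delta$ for large $K$ and small $\Delta_0$. Each of the $mh^{-d}\gtrsim N$ variables $V_{iS}$ changes $D_1$ by $O(\Delta h^d/m)$. McDiarmid's inequality gives $D_1\ge\Delta$ with probability at least $0.9$.

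Let $\mathcal M_\mu$ correspond to the law of $z_i(x)$. Fix an integer $J\ge1+d/(4\beta)$, and define
$$
f^{[\mu]}=\sum_{j<J}(I-\mathcal M_\mu)^jf .
$$
This function integrates to one. By (15) and telescoping,
$$
\|f^{[\mu]}-f\|_{(2)}\lesssim\Delta^2,\qquad \|f^{[\mu]}-f^{[0]}\|_{(2)}\lesssim\mu\Delta^2 .
$$
It is therefore a density when $\Delta_0$ is small. Since $\mathcal M_\mu f^{[\mu]}=f-(I-\mathcal M_\mu)^Jf$, the conditions of (17) hold with $b=C\mu\Delta^{2J}$. Because $k\ge\Delta^{d/\beta}$, we have $b^2\lesssim k\mu^2\Delta^4$.

Join two covariates of a batch when their sup-distance is at most $2h$. Given the design, the connected components are independent blocks. Counting spanning trees bounds the expected number of components of size $\nu\ge2$ by
$$
m\binom n\nu\nu^{\nu-2}(4h)^{d(\nu-1)}\le N(Ck)^{\nu-1}.
$$
By (17), the total Kullback–Leibler divergence is at most
$$
CNb^2+CN\mu^2\Delta^4\sum_{\nu\ge2}\nu^2e^{C\nu\Delta^2}(Ck)^{\nu-1}\lesssim Nk\mu^2\Delta^4,
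$$
provided that $k_0$ is small. The conclusion of Step 3 follows again.

**Step 5: the fourth term.** Return to (16), and put $v=c_1/\sqrt{1+k}$ with $c_1$ small. We may assume $\Delta\le v$, since otherwise the fourth term is $O(\eta/\Delta)$.

Consider a unit with sign $\xi$. Separate the response densities into their odd and even parts in $\xi$. By (14) and (15),
$$
u_{0,z}/f=1+\xi\Delta b_1+\Delta^2b_2,\qquad
(u_{\mu,z}-u_{0,z})/f=\xi\mu\Delta b_3+\mu\Delta^2b_4 .
$$
The functions $b_j(x,y)$ are bounded and satisfy $\int b_jf\,dy=0$. Both response densities thus belong to the family
$$
O_w=f\Big(1+\sum_{j=1}^4w_jb_j\Big),\qquad w\in[-v,v]^4 .
$$
For any $w,w'$ in this cube, $O_w\ge(1-Cv)O_{w'}$. Under either hypothesis, every $O_w$ can therefore be produced on the unit by contamination at rate $Cv$.

Let $\Lambda_\mu$ be uniform on the two points $(\xi\Delta,\Delta^2,\xi\mu\Delta,\mu\Delta^2)$, $\xi=\pm1$. Let $P$ be a polynomial of degree at most $J'=\lceil4\log_2N\rceil$ that is bounded by 1 on the cube. Markov's polynomial inequality bounds its first partial derivatives by $J'^2/v$ and its second partial derivatives by $J'^4/v^2$.

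Differentiate $\int P\,d\Lambda_\mu$ in $\mu$. The derivative is $\Delta/2$ times the difference of $\partial_3P$ at two points $O(\Delta)$ apart, plus $\Delta^2$ times an average of $\partial_4P$. Hence
$$
\Big|\int P\,d(\Lambda_\mu-\Lambda_0)\Big|\lesssim\lambda^4\mu\Delta^2/v^2 .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\Gamma$ on the cube, with total variation at most this bound, that has the same moments as $\Lambda_\mu-\Lambda_0$ through degree $J'$. Its positive and negative parts have a common mass $s$. The probability measures
$$
\frac{\Lambda_\mu+\Gamma^-}{1+s}\qquad\text{and}\qquad\frac{\Lambda_0+\Gamma^+}{1+s}
$$
therefore have equal moments through degree $J'$.

On every unit with $i\le m/2$, draw $w$ independently, from the first measure under the alternative and from the second under the null. A draw from $\Lambda_\mu$ or $\Lambda_0$ fixes the sign and needs no contamination. For a draw from $\Gamma^\pm$, take $\xi=1$ and contaminate the unit to produce $O_w$. The expected average contamination is at most
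$$
Cvs\lesssim\lambda^4\mu\Delta^2\sqrt{1+k}.
$$
If $\mu\le c\lambda^{-4}\eta/(\Delta^2\sqrt{1+k})$, the average contamination is thus at most $\eta/2$ with prior probability at least $0.9$.

For a unit with $\nu$ observations, expand the two mixture likelihoods relative to $f^{\otimes\nu}$. Terms of degree at most $J'$ cancel. By orthogonality, their squared $L^2$ distance is at most $4\sum_{l>J'}\binom\nu l(Cv)^{2l}$. We have $E\binom\nu l\le(Ck)^l/l!$. For small $c_1$, the expected sum of these squared distances over all units is therefore $O(N2^{-J'})$.

At most $N$ units are nonempty. The Cauchy–Schwarz inequality now bounds the total variation distance between the data laws by $CN2^{-J'/2}=O(1/N)$.

**Step 6: restoring the mean.** Nothing is needed for $p\le1$, so let $p>1$. The null error density $f^{[0]}$ is symmetric. The alternative error density has mean $-\mu\{1+O(\Delta^2)\}$.

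Mix the alternative error density, with weight $\epsilon=\mu^{p/(p-1)}$, with a rescaled smooth bump density on $[T,2T]$. Choose $T\asymp\mu/\epsilon$ so that the mean is zero. Since $\epsilon T^p\asymp1$, Assumption 3 holds. The restriction $\mu\le cB(\eta)$ gives $\epsilon\le c'(\eta+1/N)$, with $c'$ as small as we wish.

If $\eta\le1/N$, this modification changes the data law by at most $N\epsilon\le1/4$ in total variation.

Suppose instead that $\eta>1/N$. After the shift by $\mu$ and the scaling by $e^z$, the added component has density at most $C$ times the uniform density on $[0,7T]$. Under both hypotheses, take the responses constructed in the earlier steps and replace each one, independently with probability $C\epsilon$, by a draw from this uniform law.

The resulting conditional laws are contaminated versions of the two mean-zero models. Their contamination rates have increased by at most the constant $C\epsilon\le\eta/2$. The same random replacement was applied under both hypotheses, so the total variation distance has not increased.

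Only Step 5 uses uneven contamination or loses a logarithmic factor. This proves all assertions of the theorem. ∎

### A.3 Proof of Corollaries 3 and 4

The formula for $\mathcal R_0$ combines Theorems 1 and 2. If $\eta\ge\delta_N$, then $M(\eta+\delta_N)\le2M(\eta)$, which gives the formula for $\mathcal R_1$. For fixed $\Delta>0$, we have $M(\eta+\delta_N)\le C_\Delta(\eta+\delta_N)$, while $\min\{B(\eta),M(\eta)\}\ge\eta$. This proves Corollary 3.

In Corollary 4, $B(\eta)\asymp\sqrt\eta+N^{-1/2}$, and the second summand is absorbed by $N^{-2/5}$. Also $\Delta^2\sqrt k=\sqrt n\,\Delta^{9/4}$. For $k\ge1$, the claim follows from Remark 2. For $k<1$, we have $\Delta<n^{-2}$, so $\Delta^2\sqrt{Nk}<n^{-4}\sqrt N\le1$. Both $M(\eta)$ and the fraction in the corollary then exceed one, and both formulas reduce to $N^{-2/5}+\sqrt\eta$. ∎
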